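# Gradient Descent Trains Denoising Autoencoders to the Minimax Rate in Any Ambient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for denoising autoencoders on manifolds usually concern global minimizers of the training loss and deteriorate with the ambient dimension $D$. We prove a bound for gradient descent with no such deterioration. The clean data lie on a $d$-dimensional $C^\beta$ manifold, or on a union of manifolds with regular crossings, and the Gaussian noise has expected squared norm $\sigma^2$. A fully connected autoencoder is trained by one large gradient step followed by polynomially many small ones. For $3/2<\beta<(d+3)/2$, its squared reconstruction error is at most
$$(1+\eta)\,d\sigma^2/D+C(\log n/n)^{2\beta/d}.$$
Here $\eta>0$ is arbitrary, and neither $C$ nor the latent dimension depends on $D$ or on the sample size $n$. The constant in the first term is optimal. For $\beta\ge2$, the second term is minimax optimal up to the logarithm. Feature learning is essential, since the neural tangent kernels of fully connected ReLU networks cannot beat $n^{-2\beta/(2\beta+d)}$ in high dimension. The condition on crossings cannot be dropped: tangential intersections impose this slower rate on every Lipschitz denoiser that reads its input through the span of the noisy training inputs.

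**Keywords:** denoising autoencoder, gradient descent, feature learning, manifold hypothesis, minimax rate

## 1. Introduction

A denoising autoencoder [20] compresses a corrupted signal to a short code and learns to rebuild the clean signal from that code. Its success is commonly explained by the manifold hypothesis. If clean signals fill only a $d$-dimensional subset of $\mathbb R^D$, then all but a fraction $d/D$ of isotropic noise can in principle be removed.

Yan, Lai and Liao [22] asked how fast this limit is approached as the number $n$ of training pairs grows. Building on the chart autoencoders of [15], they bounded the error of a global empirical risk minimizer by a multiple of
$$D^2\log^3\!D\;\,n^{-2/(d+2)}\log^4n+d\sigma^2/D,$$
plus a tail term. The noise magnitude $\sigma$ must be below the reach, and intersections add a term that does not decrease with $n$. The first term is small only when $n\gg D^{d+2}$. Yet their experiments succeed with ordinary fully connected networks and far fewer samples. This leaves open whether the scaling law of a network that is actually trained is free of $D$, and what its exponent is.

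Earlier work answers parts of this question. Local polynomials estimate a $C^\beta$ manifold at the nearly optimal rate $(\log n/n)^{\beta/d}$ [1]. Score estimators with only logarithmic dependence on $D$ are built in [2], and an efficient graph-based manifold denoiser is given in [21]. None of these guarantees concerns gradient training of a network.

Trained denoisers have been analyzed for Gaussian mixtures [8], in the kernel regime [12], and for manifolds contained in a low-dimensional linear subspace [23]. For general manifolds, the closest result we know is that of Huang et al. [13]. They show that annealed mean-field dynamics on the population loss converge to the optimal denoiser. This convergence is asymptotic, with the ambient dimension and the noise level held fixed.

We give a guarantee for finite samples, finite width and finite time. Our results are as follows.

1. Gradient descent on a fully connected autoencoder attains the noise floor $d\sigma^2/D$ and the minimax exponent $2\beta/d$, with constants independent of $D$ (Theorem 3.1 and Proposition 3.2). The manifold may span all of $\mathbb R^D$, and $\sigma$ may greatly exceed its reach.
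2. Kernel training is limited to the exponent $2\beta/(2\beta+d)$ (Theorem 3.3).
3. Regular crossings cost no additional error term, whereas tangential intersections obstruct both narrow encoders and stable gradient training (Theorem 3.4).

The main observation is that the covariance of the data shrinks no secant of the manifold by more than a constant factor. A single gradient step applies a random sketch of this covariance to the input. The resulting code embeds the manifold and reduces the noise from size $\sigma$ to size $\sigma/\sqrt D$.

Several tools come from elsewhere. Feature learning by one large step is studied in [3, 9]. The embedding argument follows the use of generic projections in [5, 19], and linear encoders with nonlinear decoders appear in [7, 16]. We also use the link between ReLU features and Sobolev spaces [4], leverage bounds for random features [18], and the perturbation argument of lazy training [6]. The harm that high-dimensional input noise does to kernel methods was studied for scalar regression in [11].

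Section 2 introduces the geometry and the network. Section 3 states the results and Section 4 proves them. Appendix A proves the auxiliary lemmas.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\nabla$ for the Jacobian, and $A^+$ for the pseudoinverse. The $d$-dimensional Hausdorff measure is $\mathcal H^d$.

## 2. Preliminaries

### 2.1. Manifolds, charts, and crossings

Let $q=\lceil\beta\rceil-1$. The $C^\beta$ norm of a map is the maximum of the supremum norms of its derivatives of order at most $q$ and the $(\beta-q)$-Hölder constants of those of order $q$. Values are measured in the Euclidean norm. In particular, $C^2$ means that the Jacobian is Lipschitz.

**Definition 2.1.** A *$d$-cube* is a set $\{\sum_{i\in I}t_i\varsigma_ie_i:0\le t_i\le1\}$, where $I$ is a set of $d$ coordinates and the signs $\varsigma_i$ are fixed. A *model* in $\mathbb R^k$ is a union of $d$-cubes that spans $\mathbb R^k$.

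**Definition 2.2.** A set $\mathcal M\subset\mathbb R^D$ is *$(d,k,\beta,\Lambda)$-regular* if it is a union of at most $\Lambda$ sets $\psi_j(\mathcal K_j)$. Here $\mathcal K_j$ is a model in $\mathbb R^{k_j}$ with $k_j\le k$, and the charts $\psi_j:[-2,2]^{k_j}\to\mathbb R^D$ satisfy the following conditions.

- **(A1)** $\|\psi_j\|_{C^{\max\{\beta,2\}}}\le\Lambda$, and for all $t$ and $w$,
$$|\nabla\psi_j(0)w|\ge|w|/\Lambda,\qquad|(\nabla\psi_j(t)-\nabla\psi_j(0))w|\le\tfrac13|\nabla\psi_j(0)w|.$$
- **(A2)** For each $x\in\mathcal M$, the set $\mathcal M\cap B(x,1/\Lambda)$ lies in a single $\psi_j(\mathcal K_j)$.

By (A1), the charts are bi-Lipschitz. Its last inequality can always be arranged by shrinking the charts.

Every compact smooth manifold, possibly disconnected or with boundary, is therefore regular with $k=d$. A union of two closed smooth manifolds that intersect cleanly is regular with $k\le2d$, because locally both are coordinate subspaces in common coordinates. This covers the transversally crossing circles and spheres in [22], and crossing segments are covered in the same way.

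### 2.2. Neural networks

We use the fully connected autoencoder
$$G(y)=c+V\,\mathrm{ReLU}(UWy+b).\tag{2.1}$$
The encoder is the matrix $W\in\mathbb R^{r\times D}$, so $r$ is the latent dimension. The decoder has one hidden layer of width $m$, with $U\in\mathbb R^{m\times r}$, $b\in\mathbb R^m$, $V\in\mathbb R^{D\times m}$ and $c\in\mathbb R^D$. The derivative of ReLU at $0$ may be given any value in $[0,1]$.

## 3. Gradient-trained autoencoders and their generalization error

### 3.1. Data setting

**Setting 1.** The training pairs are independent copies of $(y,x)$, where $x\sim\mu$ and $y=x+\epsilon$. The noise $\epsilon\sim\mathcal N(0,s^2I_D)$ is independent of $x$, and $s=\sigma/\sqrt D>0$. The reconstruction error of a denoiser $G$ is
$$R(G)=\mathbb E|G(y)-x|^2,$$
where the expectation is over a fresh pair.

### 3.2. Training

We use two independent batches of $n$ pairs. The loss on a batch is $\frac1{2n}\sum_i|G(y_i)-x_i|^2$. Every step updates all the parameters.

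1. Set $W=0$. Draw the entries of $U$ and $b$ from $\mathcal N(0,1)$ and those of $V$ from $\mathcal N(0,\alpha^2)$, all independently, with $\alpha=m^{-3/2}D^{-1/2}$. Choose $c$ so that the output equals the mean $\bar x$ of the clean samples in the first batch.
2. Take one gradient step on the first batch, with step size $m\sqrt{2D}$.
3. Take $T$ gradient steps on the second batch, with step size $\gamma/m$.

Denote the resulting network by $G_T$.

### 3.3. Manifolds and regular crossings

**Scenario 1.** The support $\mathcal M$ of $\mu$ is $(d,k,\beta,\Lambda)$-regular, and $\Lambda^{-1}\le d\mu/d\mathcal H^d\le\Lambda$ on $\mathcal M$. We write $\mu\in\mathcal P(d,k,\beta,\Lambda)$.

**Theorem 3.1.** *Fix $d,k,\Lambda$, an exponent $3/2<\beta<(d+3)/2$, and $\eta,\delta\in(0,1)$. There is $r_0\ge2k+1$, and for each $r\ge2k+1$ there are $\gamma,C_0,C>0$, all independent of $n,D,\sigma$ and $\mu$, with the following property. Under Setting 1 and Scenario 1, let $s\le1/e$ and put*
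$$T_{\max}=\min\Big\{\Big(\frac n{C_0\log n}\Big)^{1/d},\ \big(s\log(1/s)\big)^{-2/3}\Big\}^{d+3}.$$
*Suppose that*
$$n\ge C_0(1+\sigma^2),\qquad C_0\le T\le T_{\max},\qquad m\ge C_0(1+\sigma^2)T^2.$$
*Then, with probability at least $1-\delta$,*
$$R(G_T)\le\kappa\,\frac{d\sigma^2}D+C\,T^{-2\beta/(d+3)},\tag{3.1}$$
*where $\kappa=1+\eta$ if $r\ge r_0$ and $\kappa=C$ otherwise. If also $\sigma^2\le D/C$ and $T=\lfloor T_{\max}\rfloor$, then with the same probability*
$$R(G_T)\le\kappa\,\frac{d\sigma^2}D+C\Big(\frac{\log n}n\Big)^{2\beta/d}.\tag{3.2}$$

The theorem has four consequences.

(i) **Sample size.** The statistical term does not involve $D$, so the bound is informative even when $n\ll D$. For a $C^\infty$ manifold, taking $\beta$ close to $(d+3)/2$ makes this term $o(1/n)$.

(ii) **Noise.** The conditions on the noise hold whenever $1+\sigma^2$ is a small multiple of $n$ and $\sigma^2$ is a small multiple of $D$. Noisy samples need not lie in a tubular neighborhood of $\mathcal M$.

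(iii) **Architecture.** For a single manifold, latent dimension $2d+1$ suffices for the optimal order. The construction in [22] uses $d+1$ latent coordinates for each chart.

(iv) **Computation.** Since $T\le n^{1+3/d}$, training at the smallest permitted width takes a number of arithmetic operations that is linear in $D$ and polynomial in $n$.

**Remark.** Unlike [22], we assume density bounds and regular crossings, and our bound holds in probability. The constants may grow rapidly with $d$ and $\Lambda$. The stopping time uses $d$ and $s$. We have not optimized the width.

A standard argument shows that neither term of (3.2) can be improved, apart from $\eta$ and the logarithm. In all lower bounds, $n$ is the total number of training pairs and $\Lambda_0$ depends only on $d$ and $\beta$.

**Proposition 3.2.** *Let $\beta\ge2$, $D\ge2d$ and $s\le1$. For the uniform law on a flat unit $d$-cube, every denoiser has $R(G)\ge(1-Cs)ds^2$. If $\sigma\ge n^{-\beta/d}$, then for every learning algorithm there is $\mu\in\mathcal P(d,d,\beta,\Lambda_0)$ such that $R(G)\ge cn^{-2\beta/d}$ with probability at least $c$. The constants depend only on $d$ and $\beta$.*

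The proof of Theorem 3.1 has five steps. Step 1 shows that the large gradient step produces an embedding of $\mathcal M$. Step 2 constructs a smooth decoder that inverts this embedding and passes almost only tangential noise. Step 3 approximates that decoder by the hidden units. Step 4 bounds the sampling error. Step 5 follows the remaining gradient steps and combines the estimates.

### 3.4. Kernel training

Call a kernel *admissible* if it has the form $\Theta(y,y')=\vartheta(\mathrm{Gram}(y,y'))$, with $\vartheta$ independent of $D$, and satisfies the following conditions.

- The function $\vartheta$ is continuous on the positive semidefinite $2\times2$ matrices and smooth on the positive definite ones.
- $\Theta(y,y)\le C_\Theta(1+|y|^2)$.
- $\Theta(y,y')-c_\Theta\langle y,y'\rangle$ is a positive semidefinite kernel for some $c_\Theta>0$ independent of $D$.

The neural tangent kernel [14] of a fully connected ReLU network of any fixed depth is admissible. Indeed, its defining recursion is smooth on positive definite matrices and preserves them. The linear part comes from the nonzero first Hermite coefficient of ReLU.

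Let $\mathbf\Theta=[\Theta(y_i,y_j)]$, and let $X$ have rows $x_i^\top$. A *kernel denoiser* is a map $G(y)=\sum_i\Theta(y,y_i)a_i$, where the $a_i^\top$ are the rows of $g(\mathbf\Theta)X$ and $|ug(u)|\le2$ on the spectrum of $\mathbf\Theta$. This includes ridge regression, minimum-norm interpolation, and kernel gradient descent from zero with any stable step size and stopping time.

**Theorem 3.3.** *Fix $d$, $\beta\ge2$, $\sigma>0$ and an admissible kernel. There are $C,c>0$ such that for all $n$ and all $D\ge Cn$, some $\mu\in\mathcal P(d,d,\beta,\Lambda_0)$ has the following property. With probability at least $1-e^{-cD}$, every kernel denoiser satisfies*
$$R(G)\ge c\,n^{-2\beta/(2\beta+d)}.$$

For the same distributions, Theorem 3.1 gives an error of order at most $n^{-1}+(\log n/n)^{2\beta/d}$. When $\beta\ge(d+3)/2$, this follows by applying it with a smaller exponent. Feature learning thus gains a power of $n$ for every $d$ and every $\beta\ge2$.

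### 3.5. Tangential intersections

**Scenario 2.** The law $\mu$ is an equal mixture of two members of $\mathcal P(d,d,\beta,\Lambda_0)$, with no condition on how their supports meet.

**Theorem 3.4.** *Fix $d$, $\beta\ge2$ and $\sigma>0$. There are $C,c>0$ such that the following hold.*

*(a) For each $r\ge1$ and all sufficiently large $D$, there is $\mu$ in Scenario 2 such that every denoiser $g(Wy)$ with $\operatorname{rank}W\le r$ has error at least $c\,(s^2/r)^{2\beta/(2\beta+d)}$.*

*(b) Let $L\ge1$ and $D\ge CL^2n$, and let $P_Y$ be the orthogonal projector onto the span of $y_1,\dots,y_n$. There is $\mu$ in Scenario 2 such that, with probability at least $1/2$, every $L$-Lipschitz map with $G=G\circ P_Y$ satisfies*
$$R(G)\ge c\,(L^2n)^{-2\beta/(2\beta+d)}.$$

By (a), no linear encoder of bounded rank reaches the order $\sigma^2/D$ in Scenario 2, even with infinite data.

The identity $G=G\circ P_Y$ in (b) holds for any network that reads its input only through a dense first layer, initialized at zero and trained by gradient descent on the given pairs. Each row of each gradient of that layer lies in the span of the $y_i$, whatever the depth, width and step sizes. This obstruction comes from the training method. In our example, for fixed $L$ and large $n$, the 1-Lipschitz projection onto the span of the clean targets has error at most $n\sigma^2/D$ with probability tending to one. That error vanishes as $D\to\infty$.

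## 4. Proofs of the main results

### 4.1. Proof of Theorem 3.1

The constants $C,c$ may depend on $d,k,\beta,\Lambda,\eta,\delta$ and $r$. They do not depend on $C_0$, which is chosen last. The phrase "with high probability" means with probability at least $1-\delta/100$, and fewer than 100 such events are used. When $r\ge r_0$, it suffices to prove (3.1) with $\kappa-1$ at most an absolute multiple of $\eta$.

Put $h=T^{-1/(d+3)}$ and $\nu=1+\sigma^2$. The hypotheses give
$$h\le C_0^{-1/(d+3)},\qquad\frac{h^{-d}\log n}n\le\frac1{C_0},\qquad s\le s\log(1/s)\le h^{3/2}.\tag{4.1}$$
We write $\mathbb E_n$ for the average over the second batch, and $\|f\|_n^2=\mathbb E_n|f|^2$.

**Step 1: The first gradient step.** At initialization the activations do not depend on the input, and the residuals $\bar x-x_i$ sum to zero. Hence the gradients in $V,b,c$ vanish. The gradient in $U$ vanishes because $W=0$. With $\Pi=\operatorname{diag}(\mathbf 1_{b_j>0})$, the encoder becomes
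$$\sqrt{2/m}\;U^\top\Pi\,(V/\alpha)^\top A,\qquad A=\frac1n\sum_i(x_i-\bar x)y_i^\top,$$
where the sum is over the first batch.

Take a polar decomposition $\sqrt{2/m}\,U^\top\Pi=SO$ with $S\succeq0$ and $OO^\top=I_r$. Given $(U,b)$, the $r\times D$ matrix $\Omega=OV^\top/\alpha$ is standard Gaussian. It is therefore independent of $(U,b)$ and of the data. The new encoder is
$$SW_*,\qquad W_*=\Omega A.$$

Let $\Sigma$ be the covariance of $\mu$. Let $\mathcal V$ be the set of unit vectors along secants of $\mathcal M$ or of one of the sets $\psi_j([-2,2]^{k_j})$. Call a unit vector *tangent* if it lies in $\nabla\psi_j(t)(\operatorname{span}Q)$ for some $d$-cube $Q\subset\mathcal K_j$ and some $t\in Q$.

**Lemma 4.1 (The covariance detects secants).** *For every $\omega>0$ there is $\theta>0$ such that $|\langle e,v\rangle|\le\omega$ whenever $v$ is tangent, $|e|=1$ and $e^\top\Sigma e\le\theta$. Moreover, $|\Sigma v|\ge c$ on $\mathcal V$, and for $\rho\le1$ the set $\mathcal V$ has a $\rho$-net of size at most $C\rho^{-2k}$. These constants do not depend on $r$.*

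**Lemma 4.2 (The learned encoder).** *With high probability, $\|W_*\|\le C$ and $|W_*v|\ge c$ on $\mathcal V$. If $r\ge r_0$, then also $|Pv|^2\ge(1+\eta)^{-1}$ for every tangent $v$. Here $P$ projects onto the span of the right singular vectors of $W_*$ with singular value at least $1$.*

We fix the first batch and $\Omega$ in this event, and put $Z=W_*\mathcal M\subset\mathbb R^r$.

**Step 2: An oracle decoder.**

**Lemma 4.3.** *There is $F:\mathbb R^r\to\mathbb R^D$, supported in $B(0,C)$, such that $\|F\|_{C^\beta}\le C$, $F(W_*x)=x-\bar x$ on $\mathcal M$, and*
$$\int\|\nabla F(W_*x)W_*\|_F^2\,d\mu(x)\le\kappa_0d.$$
*Here $\kappa_0=1+2\eta$ if $r\ge r_0$, and $\kappa_0=C$ otherwise.*

**Step 3: Bounding the bias term.** Let $u_j^\top$ be the rows of the initial $U$, and set
$$\varphi(z)=m^{-1/2}\mathrm{ReLU}(Uz+b),\qquad\Phi(y)=\varphi(SW_*y).$$
The matrix $S^2=\frac2m\sum_j\mathbf 1_{b_j>0}u_ju_j^\top$ has mean $I_r$. By Markov's inequality, with high probability,
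$$\|U\|_F^2+|b|^2\le Cm,\qquad\|S-I\|\le C/\sqrt m,\qquad\|\sqrt m\,V\|_F\le C/\sqrt m.\tag{4.2}$$
The last event is estimated without conditioning on $\Omega$ and is used only in Step 5.

Thus $\varphi$ is $C$-Lipschitz, $|\varphi(0)|\le C$ and $\mathbb E|\Phi|^2\le C$. With high probability,
$$\|\Phi\|_n\le C_1,\qquad\mathbb E_n|y|^2\le C\nu.\tag{4.3}$$
We now fix
$$\gamma=(1+C_1)^{-2},\qquad\lambda=1/(\gamma T)=h^{d+3}/\gamma.$$

The latent noise $\zeta=W_*\epsilon$ is Gaussian with covariance at most $Cs^2I_r$. By (4.1), $h^{3/2}/s\ge\log(1/h)$. So the event $\mathcal E=\{|\zeta|\le h^{3/2}\}$ satisfies
$$\mathbb P(\mathcal E^c)\le Ce^{-c\log^2(1/h)}\le C_ph^p\quad\text{for every }p>0.\tag{4.4}$$

**Lemma 4.4 (ReLU representation).** *Let $(u,\tau)$ be standard Gaussian in $\mathbb R^r\times\mathbb R$. There is an $\mathbb R^D$-valued function $a$, supported in $B(0,C)$, such that $\mathbb E|a(u,\tau)|^2\le Ch^{2\beta}T$ and*
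$$\big|\mathbb E[a(u,\tau)\,\mathrm{ReLU}(\langle u,z\rangle+\tau)]-F(z)\big|\le Ch^\beta\quad\text{whenever }\operatorname{dist}(z,Z)\le h.$$

For $B\in\mathbb R^{D\times m}$, define
$$\mathcal L(B)=\mathbb E|\bar x+B\Phi(y)-x|^2,\qquad\mathcal L_n(B)=\mathbb E_n|\bar x+B\Phi(y)-x|^2.$$
Let $H=\mathbb E[\Phi\Phi^\top]+\lambda I$.

**Lemma 4.5 (Approximation and leverage).** *With high probability over $(U,b)$, there is a matrix $B_*$, independent of the second batch, with*
$$\mathsf E:=\mathcal L(B_*)+\lambda\|B_*\|_F^2+\lambda\le(1+\eta)\kappa_0ds^2+Ch^{2\beta}.\tag{4.5}$$
*On the same event, for all $x\in\mathcal M$ and $y=x+\epsilon$,*
$$|H^{-1/2}\Phi(y)|^2\le Ch^{-d}\big(1+|\zeta|^2/h^3\big).\tag{4.6}$$

In particular, $1/T\le\mathsf E\le1$ when $C_0$ is large.

**Step 4: Bounding the variance term.** Write $\|\Delta\|_H=\|\Delta H^{1/2}\|_F$, and let $\omega\in(0,1)$ be a small constant.

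**Lemma 4.6.** *If $C_0$ is large in terms of $\omega$, then with high probability $\mathcal L_n(B_*)\le C\mathsf E$ and, for all $\Delta\in\mathbb R^{D\times m}$,*
$$\|\Delta\|_H^2\le2\big(\|\Delta\Phi\|_n^2+\lambda\|\Delta\|_F^2\big),\tag{4.7}$$
$$\mathcal L(B_*+\Delta)-\mathcal L(B_*)\le\mathcal L_n(B_*+\Delta)-\mathcal L_n(B_*)+\omega\big(\|\Delta\|_H^2+\mathsf E\big).\tag{4.8}$$

**Step 5: The remaining steps and the final bound.** Index the iterates on the second batch by $t=0,\dots,T$. Write
$$G_t=c_t+B_t\Phi_t,\qquad B_t=\sqrt m\,V_t,\qquad\Phi_t(y)=m^{-1/2}\mathrm{ReLU}(U_tW_ty+b_t).$$
Then $\Phi_0=\Phi$.

**Lemma 4.7 (Optimization).** *On the events above, if $C_0$ is large in terms of $\omega$, then $\|B_T\|_F^2\le CT\mathsf E$ and*
$$\mathcal L_n(B_T)\le\mathcal L_n(B_*)+\lambda\|B_*\|_F^2+C\omega\mathsf E,\qquad\big(\mathbb E|G_T-\bar x-B_T\Phi|^2\big)^{1/2}\le\omega\mathsf E.$$
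*The constant $C$ does not depend on $\omega$.*

Take $\Delta=B_T-B_*$. Then $\|\Delta\Phi\|_n^2\le2\mathcal L_n(B_T)+2\mathcal L_n(B_*)\le C\mathsf E$ and $\lambda\|\Delta\|_F^2\le C\mathsf E$. By (4.7), $\|\Delta\|_H^2\le C\mathsf E$. Now (4.8) and Lemma 4.7 give
$$\mathcal L(B_T)\le(1+C\omega)\mathsf E,\qquad R(G_T)\le\big(\mathcal L(B_T)^{1/2}+\omega\mathsf E\big)^2\le(1+C\omega)\mathsf E.$$
Choose $\omega$ with $C\omega\le\eta$. Then (4.5) proves (3.1).

For $T=\lfloor T_{\max}\rfloor$ we have
$$h^{2\beta}\le C'(\log n/n)^{2\beta/d}+C'\big(s\log(1/s)\big)^{4\beta/3},$$
where $C'$ may depend on $C_0$. Since $\beta>3/2$, the last term is $o(s^2)$ as $s\to0$. This proves (3.2). ∎

### 4.2. Proof of Proposition 3.2

All the lower bounds use one family of manifolds. Let $\phi(t)=c_0\prod_{i=1}^d e^{-1/(t_i(1-t_i))}$ on $(0,1)^d$, extended by zero. For an integer $1/h$, divide $[0,1]^d$ into $N=h^{-d}$ cubes $Q_j=t_j+[0,h]^d$. Given unit vectors $\xi_j$ orthogonal to $\mathbb R^d\subset\mathbb R^D$, put
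$$\phi_j(t)=h^\beta\phi\big((t-t_j)/h\big),\qquad\psi(t)=t+\sum_j\phi_j(t)\xi_j.$$
Let $t$ be uniform on $[0,1]^d$. Denote the law of $t$ by $\mu_0$ and that of $\psi(t)$ by $\mu_\xi$. For a small $c_0\le1$, both belong to $\mathcal P(d,d,\beta,\Lambda_0)$.

Under $\mu_0$, each of the first $d$ coordinates is a scalar problem with a uniform prior. By Tweedie's formula and integration by parts, its Bayes risk is $s^2-s^4\int p'^2/p$, where $p$ is the uniform density convolved with $\mathcal N(0,s^2)$. Rescaling by $s$ near the two endpoints gives $\int p'^2/p\le C/s$. This proves the first claim.

For the second claim, take $1/h=\lceil(2n)^{1/d}\rceil$ and draw the $\xi_j$ independently and uniformly from $\{\pm(D-d)^{-1/2}\}^{D-d}$. At least half of the cubes contain no training parameter. Given the data, the signs on those cubes remain independent and uniform.

Consider a test point in such a cube, and reveal $t$. Each of its last $D-d$ coordinates is a random sign times $\phi_j(t)/\sqrt{D-d}\le\sqrt2s$, observed in noise of level $s$. Their total Bayes risk is at least $c\phi_j(t)^2$. The average error in these coordinates is therefore at least $ch^{2\beta}$.

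Projecting this part of the output onto the ball of radius $h^\beta$ does not increase its error and makes the error at most $4h^{2\beta}$. The lower bound on the average still applies after projection. Hence, for some $\xi$, the error is at least $c'h^{2\beta}$ with probability at least $c'$. ∎

### 4.3. Proof of Theorem 3.3

Take $\xi_j=e_{d+j}$, and let $Y$ have rows $y_i^\top$. Suppose that $d+N\le D/2$ and $D\ge100n$. At least $D/2$ columns of $Y$ are then pure noise. An $n\times p$ standard Gaussian matrix with $p\ge n$ has least singular value at least $\sqrt p-\sqrt n-u$ with probability at least $1-e^{-u^2/2}$ [10, Theorem II.13]. Hence
$$YY^\top\succeq(\sigma^2/4)I_n\quad\text{with probability at least }1-e^{-D/200}.\tag{4.9}$$

Let $\|\cdot\|_\Theta$ be the norm of the reproducing kernel Hilbert space of $\Theta$.

**Lemma 4.8 (Noise smooths kernel predictors).** *Let $\bar f(x)=\mathbb Ef(x+\epsilon)$. For every $q\ge1$, every unit vector $v$ and $|x|\le\sqrt d+1$, we have $|\partial_v^q\bar f(x)|\le C_q\|f\|_\Theta$, with $C_q$ independent of $D$.*

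Let $c_1$ be a small constant, let $1/h$ be the least integer with $nh^{2\beta+d}\le c_1$, and take $\mu=\mu_\xi$. The dimension conditions above hold when $D\ge Cn$. On the event (4.9), $\mathbf\Theta\succeq cI$. Thus the output coordinates $f_j=\langle\xi_j,G\rangle$ satisfy
$$\sum_j\|f_j\|_\Theta^2=\sum_j\big|\mathbf\Theta^{1/2}g(\mathbf\Theta)X\xi_j\big|^2\le C\sum_j|X\xi_j|^2\le Cnh^{2\beta}.$$
At least $N/2$ indices therefore have $\|f_j\|_\Theta^2\le Cc_1$. For such $j$ and $t\in Q_j$, Lemma 4.8 and Taylor's theorem give
$$\bar f_j(\psi(t))=\bar f_j(t)+O(\sqrt{c_1}h^\beta)=p_j(t)+O(\sqrt{c_1}h^\beta),$$
where $p_j$ is a polynomial of degree less than $\lceil\beta\rceil$. The function $\phi$ has positive $L^2([0,1]^d)$ distance from these polynomials. For small $c_1$, Jensen's inequality yields
$$R(G)\ge\sum_j\int_{Q_j}|\bar f_j(\psi(t))-\phi_j(t)|^2\,dt\ge ch^{2\beta}\ge c'n^{-2\beta/(2\beta+d)}.\qquad∎$$

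### 4.4. Proof of Theorem 3.4

Take $\xi_j=e_{d+j}$ and $\mu=\frac12(\mu_0+\mu_\xi)$. The two sheets are tangent along the boundaries of the cubes $Q_j$. Given $t\in Q_j$, the clean point is $t$ or $t+\phi_j(t)\xi_j$, with equal probability.

(a) Let $1/h$ be the least integer with $rh^{2\beta+d}\le s^2$. Then $d+N\le D$ for large $D$. Let $P$ project onto the row space of $W$. Since $\sum_j|P\xi_j|^2\le r$, at least half of the indices have $|P\xi_j|^2\le2rh^d$.

For these indices, the means of the two conditional Gaussian laws of $Py$ differ by at most $\sqrt2s$. The two laws have overlap at least $c$, so the conditional error is at least $c\phi_j(t)^2$. Integrating over $t$ gives $R\ge ch^{2\beta}$.

(b) Let $1/h$ be the least integer with $L^2nh^{2\beta+d}\le c_1$. We have
$$\mathbb E\sum_j|Y\xi_j|^2\le nh^{2\beta}+nNs^2.$$
On (4.9), $|P_Y\xi_j|^2\le4|Y\xi_j|^2/\sigma^2$. By Markov's inequality, with probability at least $1/2$, at least half of the indices satisfy
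$$|P_Y\xi_j|^2\le C\big(nh^{2\beta+d}+n/D\big)\le1/(4L^2),$$
provided $c_1$ is small and $D/(L^2n)$ is large. For these $j$, every $t\in Q_j$ and every $\epsilon$,
$$|G(\psi(t)+\epsilon)-G(t+\epsilon)|\le\phi_j(t)/2.$$
The two targets are at distance $\phi_j(t)$, so the two squared errors average at least $\phi_j(t)^2/16$. Integrating proves (b).

For the comment after the theorem, note that $N\log N=o(n)$ for fixed $L$. With probability tending to one, the sample meets every bump and contains $d$ independent points of the flat sheet. The clean targets then span $\mathbb R^{d+N}$, and projection onto this span has error $(d+N)s^2\le ns^2$. ∎

## 5. Conclusion

Gradient descent on a fully connected denoising autoencoder reaches the tangential-noise floor and, up to a logarithm, the minimax sample-size rate, with constants independent of the ambient dimension. The exponent depends on the training method as well as on the geometry. It is $2\beta/d$ after one step of feature learning and at most $2\beta/(2\beta+d)$ in the kernel regime. Regular crossings preserve the faster rate, while tangential intersections can destroy it. It remains open whether the faster rate holds with a constant step size, and whether it extends to $\beta\ge(d+3)/2$.

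## Appendix A. Proofs of auxiliary lemmas

### A.1. Proof of Lemma 4.1

Let $|e|=1$, $e^\top\Sigma e\le\theta$ and $f(x)=\langle e,x-\mathbb Ex\rangle$. On each $d$-cube $Q\subset\mathcal K_j$, the scalar function $f\circ\psi_j$ has $C^2$ norm at most $C$ and $L^2$ norm at most $C\sqrt\theta$. By the Arzelà–Ascoli theorem, a bounded sequence in $C^2(Q)$ that tends to zero in $L^2$ tends to zero uniformly together with its gradients. So $f\circ\psi_j$ and its gradient along $Q$ are $o(1)$ as $\theta\to0$, uniformly over the class. This proves the first claim.

Every $d$-cube contains $0$, and $\mathcal K_j$ spans $\mathbb R^{k_j}$. Hence $|\langle e,a\rangle|\le o(1)|a|$ for all $a$ in the range of $\nabla\psi_j(0)$. By (A1), a secant of a chart equals $a+a'$ with such an $a$ and $|a'|\le|a|/3$. Therefore
$$|\langle e,a+a'\rangle|\le\big(\tfrac12+o(1)\big)|a+a'|.$$
By (A2), every other secant of $\mathcal M$ has length at least $1/\Lambda$, and $f$ changes by $o(1)$ along it. So for a small fixed $\theta$ we have $|\langle e,v\rangle|\le2/3$ on $\mathcal V$.

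It follows that the component of $v\in\mathcal V$ in the eigenspaces of $\Sigma$ with eigenvalue at most $\theta$ has norm at most $2/3$. Thus $|\Sigma v|\ge\theta/2$.

Finally, each secant direction of a chart is the normalization of $\int_0^1\nabla\psi_j(t+u\ell w)w\,du$ for some $t$, $\ell>0$ and $|w|=1$. This integral has norm at least $c$. It is Lipschitz in $(t,\ell,w)$, which ranges over a bounded subset of $\mathbb R^{k_j}\times\mathbb R\times\mathbb S^{k_j-1}$. The directions of the long secants form a Lipschitz image of a subset of $\mathcal M\times\mathcal M$. Both families have $\rho$-nets of size at most $C\rho^{-2k}$. ∎

### A.2. Proof of Lemma 4.2

The matrix $A$ is the empirical covariance of the clean samples plus $\frac1n\sum_i(x_i-\bar x)\epsilon_i^\top$. Since $|x|\le\Lambda$ on $\mathcal M$,
$$\mathbb E\|A-\Sigma\|_F^2\le C(1+\sigma^2)/n\le C/C_0.$$
Thus, for large $C_0$, we may assume that $\|A-\Sigma\|_F$ is below any prescribed constant. Then $\|A\|_F\le C$ and $|Av|\ge c$ on $\mathcal V$, with constants independent of $r$. Condition on $A$.

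Since $\mathbb E\|W_*\|_F^2=r\|A\|_F^2$, Markov's inequality gives $\|W_*\|\le C_2$. For fixed $v\in\mathcal V$, we have $W_*v\sim\mathcal N(0,|Av|^2I_r)$, so $\mathbb P(|W_*v|\le2C_2\rho)\le C\rho^r$. A union bound over a $\rho$-net of $\mathcal V$ has total probability at most $C\rho^{r-2k}$. This is as small as required for a small constant $\rho$. Outside that event, $|W_*v|\ge C_2\rho$ on all of $\mathcal V$.

The Gaussian fourth-moment formula gives
$$\mathbb E\|r^{-1}W_*^\top W_*-A^\top A\|_F^2\le2\|A\|_F^4/r.$$
By Markov's inequality, all unit vectors $e\in\ker P$ therefore satisfy $|Ae|^2\le1/r+C/\sqrt r$, with $C$ independent of $r$. Since $e^\top\Sigma e\le|Ae|+\|A-\Sigma\|$, Lemma 4.1 applies to all such $e$ once $r_0$ and $C_0$ are large. It gives $|(I-P)v|\le\omega$ for tangent $v$. Take $\omega^2=\eta/(1+\eta)$. ∎

### A.3. Proof of Lemma 4.3

Let $\rho>0$ be small, and choose a maximal $\rho$-separated set $\{z_a=W_*x_a\}$ in $Z$. For each $a$, let $\psi=\psi_j$ be the chart that (A2) assigns to $x_a$, and write $x_a=\psi(t_a)$. By Lemma 4.2, every $x\in\mathcal M$ with $|W_*x-z_a|<3\rho$ has the form
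$$x=\psi(t),\qquad t\in\mathcal K_j,\qquad|t-t_a|\le C_3\rho.\tag{A.1}$$

Call $a$ *interior* if $d$ coordinates of $t_a$ exceed $C_3\rho$ in absolute value. In that case let $E_a$ be the corresponding coordinate plane, and otherwise let $E_a=\mathbb R^{k_j}$. Points of $\mathcal K_j$ have at most $d$ nonzero coordinates, so the point $t$ in (A.1) always lies in $E_a$.

Let $J_a=\nabla\psi(t_a)|_{E_a}$. Derivative directions are limits of secant directions, so $|W_*J_aw|\ge c|w|$. The truncated singular value decomposition gives $P=W^\dagger W_*$ with $\|W^\dagger\|\le1$. Define
$$L_a=\begin{cases}(PJ_a)^+W^\dagger&\text{if $a$ is interior and }r\ge r_0,\\(W_*J_a)^+&\text{otherwise.}\end{cases}$$
In both cases $\|L_a\|\le C$ and $L_aW_*J_a=I$.

The map $\chi_a(t)=L_aW_*\psi(t)$ on $E_a$ has derivative $I$ at $t_a$ and bounded $C^{\max\{\beta,2\}}$ norm. By the inverse function theorem, it is injective on a ball of radius $c$ about $t_a$. Its inverse is defined, with bounded norm in the same class, on a ball of radius $c/2$ about $L_az_a$. These constants do not depend on $\rho$. For small $\rho$, define on $B(z_a,3\rho)$
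$$F_a(z)=\psi\big(\chi_a^{-1}(L_az)\big)-\bar x.$$
Then $F_a(W_*x)=x-\bar x$ whenever $x\in\mathcal M$ and $W_*x$ lies in this ball. Also $\nabla F_a(z)W_*=J_aL_aW_*+O(\rho)$.

Take smooth functions $\pi_a\ge0$, compactly supported in $B(z_a,3\rho)$, that sum to one near $Z$ and have derivatives bounded in terms of $\rho$. Put $F=\sum_a\pi_aF_a$. The $F_a$ agree on $Z$, so there $F(W_*x)=x-\bar x$ and $\nabla F=\sum_a\pi_a\nabla F_a$. In particular, $\|\nabla F\,W_*\|_F\le C$ on $Z$, independently of $\rho$.

Now let $r\ge r_0$. For interior $a$, the matrix $J_aL_aW_*=J_a(PJ_a)^+P$ has rank $d$. By Lemma 4.2, its norm is at most $\sqrt{1+\eta}$. If $x$ satisfies (A.1) for a non-interior $a$, then fewer than $d$ coordinates of $t$ exceed $2C_3\rho$ in absolute value. Such points have total $\mu$-measure at most $C\rho$. Hence the integral in the lemma is at most $(1+\eta)d+C\rho$. Fix $\rho$ with $C\rho\le\eta$. ∎

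### A.4. Proof of Lemma 4.4

Choose a smooth compactly supported mollifier whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Let $F_j$ be the mollification of $F$ at scale $2^{-j}$. Taylor's theorem gives $|F_j-F|\le C2^{-j\beta}$. It also bounds the derivatives of order $p$ of $F_j-F_{j-1}$ by $C_p2^{j(p-\beta)}$.

Let $\chi_j$ be a smooth cutoff that equals one within distance $2^{-j}$ of $Z$, vanishes beyond distance $3\cdot2^{-j}$, and has derivatives of order $p$ bounded by $C_p2^{jp}$. The set $Z$ has a $2^{-j}$-net of size $C2^{jd}$, so the support of $\chi_j$ has volume at most $C2^{-j(r-d)}$. For integer $p$, and then for all $p\ge0$ by interpolation, the Sobolev norms satisfy
$$\|\chi_j(F_j-F_{j-1})\|_{H^p}\le C_p2^{j(p-\beta-(r-d)/2)}.$$
Choose $J$ with $h\le2^{-J}<2h$, and set $\widetilde F=F_0+\sum_{j=1}^J\chi_j(F_j-F_{j-1})$. Within distance $h$ of $Z$ we have $\widetilde F=F_J$, so $|\widetilde F-F|\le Ch^\beta$ there. Since $\beta<(d+3)/2$, summing the geometric series gives
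$$\|\widetilde F\|^2_{H^{(r+3)/2}}\le Ch^{2\beta-d-3}=Ch^{2\beta}T.$$

Let $\mathcal F$ denote the Fourier transform. Inversion in polar coordinates gives
$$\widetilde F(z)=\int_{\mathbb S^{r-1}}f_w(\langle w,z\rangle)\,dw,\qquad f_w(t)=\frac1{(2\pi)^r}\operatorname{Re}\int_0^\infty\mathcal F\widetilde F(\rho w)\,\rho^{r-1}e^{i\rho t}\,d\rho.$$
By Plancherel's theorem, $\int\|f_w\|_{H^2(\mathbb R)}^2\,dw\le C\|\widetilde F\|^2_{H^{(r+3)/2}}$.

Let $Z\subset B(0,R_0)$ with $R_0\le C$. Let $g_w$ be $f_w$ times a fixed compactly supported smooth function equal to one on $[-R_0-1,R_0+1]$. For every $\rho\in[1,2]$, integration by parts gives
$$g_w(t)=\rho^{-2}\int g_w''(-\tau/\rho)\,\mathrm{ReLU}(\rho t+\tau)\,d\tau.$$
Integrate over $\rho$ and $w$, and substitute $u=\rho w$. For $|z|\le R_0+1$,
$$\widetilde F(z)=\iint_{1\le|u|\le2}|u|^{-r-1}g''_{u/|u|}(-\tau/|u|)\,\mathrm{ReLU}(\langle u,z\rangle+\tau)\,du\,d\tau.$$
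The coefficient is supported in a fixed ball, on which the Gaussian density is bounded below. Dividing it by that density defines $a$. ∎

### A.5. Proof of Lemma 4.5

*Approximation.* Let $B_*$ have columns $m^{-1/2}a(u_j,b_j)$. Then $\mathbb E\|B_*\|_F^2\le Ch^{2\beta}T$. For $z$ within distance $h$ of $Z$, the vector $B_*\varphi(z)$ is an average of $m$ independent terms. Its mean is $F(z)+O(h^\beta)$, and its variance is at most $Ch^{2\beta}T/m$. By Fubini's theorem and Markov's inequality, with high probability,
$$\|B_*\|_F^2\le Ch^{2\beta}T,\qquad\mathbb E\big[|B_*\varphi(W_*y)-F(W_*y)|^2\mathbf 1_{\mathcal E}\big]\le Ch^{2\beta}.$$

On $\mathcal E$, replacing $\varphi(W_*y)$ by $\Phi(y)$ changes the output by at most $C\|B_*\|/\sqrt m\le Ch^\beta$. On the same event,
$$F(W_*y)=x-\bar x+\nabla F(W_*x)W_*\epsilon+O(|\zeta|^{3/2}).$$
On $\mathcal E^c$ the error is at most $C\sqrt T(1+|\zeta|)$. By (4.4), this event contributes at most $Ch^{2\beta}$ to $\mathcal L(B_*)$. Lemma 4.3 now gives
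$$\mathcal L(B_*)^{1/2}\le\sqrt{\kappa_0d}\,s+Cs^{3/2}+Ch^\beta.$$
Since $s$ is small by (4.1), this proves (4.5).

*Leverage.* Take an $h$-net of $Z$ of size at most $Ch^{-d}$, and let $C_4$ be a large constant. For a net point $z_0$, unit $j$ is affine on $B(z_0,C_4h)$ unless $|\langle u_j,z_0\rangle+b_j|\le C_4h|u_j|$. On this ball, $\varphi$ therefore differs from a $C$-Lipschitz affine map by at most $Ch\sqrt{N_0}$, where
$$N_0=\frac1m\sum_j|u_j|^2\,\mathbf 1\{|\langle u_j,z_0\rangle+b_j|\le C_4h|u_j|\}.$$
The variable $N_0$ has mean at most $Ch$ and variance at most $Ch/m$. By Chebyshev's inequality, $N_0\le Ch$ at all net points, except with probability $Ch^{-d-1}/m\le C/C_0$.

Let $x=\psi_j(t)$, with $t$ in a $d$-cube of $\mathcal K_j$, and choose a subcube $Q_h\ni t$ of side $h$. Since $\|S-I\|\le Ch$, the set $SW_*\psi_j(Q_h)$ lies in one of the balls above. So $\Phi\circ\psi_j$ is within $Ch^{3/2}$ of an affine map on $Q_h$. Averaging over noise changes it by at most $Cs\le Ch^{3/2}$.

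Evaluation at $t$ on affine functions is represented by a weight $w$ with $|w|\le C$. That is, $h^{-d}\int_{Q_h}wp=p(t)$ for every affine $p$. With $\epsilon'$ an independent copy of the noise, we obtain
$$\Phi(x+\epsilon)=h^{-d}\int_{Q_h}w(t')\,\mathbb E\,\Phi(\psi_j(t')+\epsilon')\,dt'+O\big(h^{3/2}+|\zeta|\big).$$
For $g\in\mathbb R^m$, the Cauchy–Schwarz inequality and the lower density bound give
$$\langle g,\Phi(y)\rangle^2\le Ch^{-d}\,\mathbb E\langle g,\Phi\rangle^2+C(h^3+|\zeta|^2)|g|^2\le Ch^{-d}\big(1+|\zeta|^2/h^3\big)\,g^\top Hg.$$
The last step uses $\lambda\ge h^{d+3}$. This is (4.6). ∎

### A.6. Proof of Lemma 4.6

We use the following inequality [17, Theorem 3.1]. If a random vector satisfies $|v|\le M$ and $\|\mathbb Evv^\top\|\le1$, then its empirical second moment over $n$ independent copies satisfies
$$\mathbb E\|(\mathbb E_n-\mathbb E)vv^\top\|\le CM\sqrt{\log n/n},$$
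provided the right side is below one. The constant is absolute.

Put $\Psi=H^{-1/2}\Phi(y)$ and $e_*=\bar x+B_*\Phi(y)-x$. By (4.4) and (4.6),
$$|\Psi|^2\mathbf 1_{\mathcal E}\le Ch^{-d},\qquad\mathbb E|\Psi|^2\mathbf 1_{\mathcal E^c}\le Ch.$$
Apply the inequality to $\Psi\mathbf 1_{\mathcal E}$, and discard the positive semidefinite empirical contribution of $\mathcal E^c$. By (4.1) and Markov's inequality, with high probability,
$$(\mathbb E-\mathbb E_n)\Psi\Psi^\top\preceq(\omega/2)I.$$
Thus $\mathbb E|\Delta\Phi|^2-\|\Delta\Phi\|_n^2\le(\omega/2)\|\Delta\|_H^2$ for all $\Delta$, which gives (4.7).

For the cross term, use a variance bound on $\mathcal E$ and the Cauchy–Schwarz inequality on $\mathcal E^c$:
$$\mathbb E\|(\mathbb E-\mathbb E_n)e_*\Psi^\top\|_F\le C\big(\sqrt{h^{-d}/n}+\sqrt h\big)\sqrt{\mathsf E}.$$
With high probability, this norm is at most $(\omega/2)\sqrt{\mathsf E}$. Then
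$$2(\mathbb E-\mathbb E_n)\langle e_*,\Delta\Phi\rangle\le(\omega/2)\big(\|\Delta\|_H^2+\mathsf E\big).$$
Expanding the squares proves (4.8). The bound on $\mathcal L_n(B_*)$ is Markov's inequality. ∎

### A.7. Proof of Lemma 4.7

Let $\Gamma_t$ be the Euclidean length of the path of $(W,U,b,c)$ from iterate $0$ to iterate $t$. Put $e_t=G_t(y)-x$ and $K=C_5\sqrt{T\mathsf E}$, with $C_5\ge1$ chosen below. Then $K\ge\max\{1,\|B_*\|_F\}$. By (4.2) and (4.3),
$$\|B_0\|_F+|c_0-\bar x|\le C/\sqrt m,\qquad\|e_0\|_n\le C.$$
We prove by induction on $t\le T$ that
$$\Gamma_t\le1,\qquad\|B_t\|_F\le K,\qquad\|e_t\|_n\le\|e_0\|_n+1.\tag{A.2}$$
These bounds hold at $t=0$. Assume that they hold for all $u<t$.

*Motion of the features.* For $u<t$ we have $\|U_u\|\le C\sqrt m$, $\|W_u\|\le C$ and $\|V_u\|\le K/\sqrt m$. By the chain rule, the Cauchy–Schwarz inequality and (4.3), the gradient in $(W,U,b,c)$ has norm at most $CK\sqrt\nu$. Hence $\Gamma_t\le CTK\sqrt\nu/m\le1$. Since ReLU is 1-Lipschitz,
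$$|\Phi_{u+1}(y)-\Phi_u(y)|\le C(1+|y|)(\Gamma_{u+1}-\Gamma_u).$$
Put $\varepsilon_u=|c_{u+1}-c_u|+K\|\Phi_{u+1}-\Phi_u\|_n$. Using $m\ge C_0\nu T^2$ and $\mathsf E\ge1/T$, we get for large $C_0$
$$|c_0-\bar x|+\sum_{u<t}\varepsilon_u\le\frac C{\sqrt m}+\frac{C\nu TK^2}m\le\omega\mathsf E.\tag{A.3}$$
The same bound holds with the population $L^2$ norm in place of $\|\cdot\|_n$.

*Motion of the output layer.* Let $\ell_u(B)=\|c_u+B\Phi_u-x\|_n^2$. The update from $B_u$ to $B_{u+1}$ is a gradient step of size $\gamma$ on the convex quadratic $\ell_u/2$. Its Hessian has norm at most $\|\Phi_u\|_n^2\le(C_1+1)^2=1/\gamma$. The descent lemma and convexity give $\ell_u(B_{u+1})\le\ell_u(B_u)$ and
$$\gamma\big(\ell_u(B_{u+1})-\ell_u(B_*)\big)\le\|B_u-B_*\|_F^2-\|B_{u+1}-B_*\|_F^2.\tag{A.4}$$
By (A.3), $\ell_u(B_*)\le\mathcal L_n(B_*)+C\omega\mathsf E\le C\mathsf E$, with $C$ independent of $C_5$. Summing (A.4) gives $\|B_t-B_*\|_F^2\le CT\mathsf E$. This fixes $C_5$ and proves the second bound in (A.2). The third follows from (A.3) and
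$$\|e_{u+1}\|_n\le\ell_u(B_{u+1})^{1/2}+\varepsilon_u\le\|e_u\|_n+\varepsilon_u.\tag{A.5}$$
The induction is complete.

*The last iterate.* By (A.3) and (A.5), $\mathcal L_n(B_T)^{1/2}\le\ell_u(B_{u+1})^{1/2}+2\omega\mathsf E$ for every $u<T$. Square this inequality, average over $u$, and apply (A.4):
$$\mathcal L_n(B_T)\le\mathcal L_n(B_*)+\lambda\|B_0-B_*\|_F^2+C\omega\mathsf E.$$
Finally, $\lambda\|B_0-B_*\|_F^2\le\lambda\|B_*\|_F^2+C\mathsf E/\sqrt m$. The last claim of the lemma is the population version of (A.3). ∎

### A.8. Proof of Lemma 4.8

Let $\mathrm{He}_q$ be the probabilists' Hermite polynomial, and put $w(\epsilon)=s^{-q}\mathrm{He}_q(\langle\epsilon,v\rangle/s)$. Differentiating the Gaussian density gives $\partial_v^q\bar f(x)=\mathbb E[f(x+\epsilon)w(\epsilon)]$. By the reproducing property, with $\epsilon'$ an independent copy of $\epsilon$,
$$|\partial_v^q\bar f(x)|^2\le\|f\|_\Theta^2\;\mathbb E\big[\Theta(x+\epsilon,x+\epsilon')\,w(\epsilon)w(\epsilon')\big].$$
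The matrices $\mathrm{Gram}(x,x)+\sigma^2I_2$ with $|x|\le\sqrt d+1$ form a compact subset of the positive definite cone. Choose a smooth cutoff $\chi$, compactly supported in that cone and equal to one near this subset. Split $\vartheta=\chi\vartheta+(1-\chi)\vartheta$.

As a function of $(y,y')$, the first part has directional derivatives of every order bounded independently of $D$. Gaussian integration by parts bounds its contribution to the expectation by $C_q$.

By Gaussian and chi-square concentration, $\mathrm{Gram}(x+\epsilon,x+\epsilon')$ leaves the set $\{\chi=1\}$ with probability at most $Ce^{-cD}$. By the growth bound on $\Theta$ and the Cauchy–Schwarz inequality, the second part contributes at most $C_q(D/\sigma^2)^qe^{-cD/2}$. This is bounded in $D$. ∎
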